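# Gyroscopic Bias Correction from Rotational Dynamics: A Robust Global Observer and a Sharp Excitation Condition for Bounded Motions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a rigid body with known inertia and torque, bounded angular velocity and torque, a gyroscope with constant bias, and $n\ge 0$ measured inertially fixed directions. Under an explicit excitation condition, we construct an observer whose rate and bias errors converge exponentially, at any prescribed rate and from all initial estimates, with a finite gain from small disturbances. For these sensors, the condition is necessary for any estimator with such a guarantee and no prior bound on the speed. It always holds with two non-collinear directions, and it can hold with no direction at all. In that case it fails only if, on arbitrarily long intervals, the angular velocity comes arbitrarily close to being constant, to lying in an eigenspace of the inertia, or to lying on a line in a principal plane. The attitude estimate also converges if, in addition, the available directions, which may be moving or intermittent, satisfy the usual condition for an ideal gyroscope.

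## 1. Introduction

Attitude controllers need the angular velocity of the body, and the gyroscopes that measure it are biased. The bias is normally found by comparing the gyroscope with sensors of known inertial directions, such as accelerometers, magnetometers or star trackers. These sensors may be unusable when the rates matter most, for instance while a vehicle tumbles.

The comparison is traditionally done by nonlinear Kalman filters, surveyed by Crassidis et al. (2007). Convergence from large errors is instead the subject of nonlinear observer theory, most of which treats the *attitude kinematics*. With two non-collinear directions, the complementary filter of Mahony et al. (2008) converges almost globally. Global exponential convergence has been obtained by hybrid designs (Berkane et al., 2017) and by designs in Euclidean space (Batista et al., 2012; Martin and Sarras, 2017; Chang and Lee, 2018). Namvar and Safaei (2013) and Yi et al. (2023) estimate the bias from a single direction, the latter globally under sufficient excitation conditions. Melis et al. (2026) obtain local exponential stability from scalar measurements. Every kinematic method needs some attitude sensor, since the kinematics alone place no constraint on the bias.

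The *attitude dynamics* do constrain it. They have mainly been used to dispense with the gyroscope, given the full attitude (Sarras, 2016) or one persistently exciting direction (Magnis and Petit, 2016). Lefeber, Greiff and Robertsson (2023) combine the dynamics with a biased gyroscope and at least two fixed directions. Their observer produces filtered estimates of attitude, rate and bias, with almost global asymptotic and local exponential stability.

We strengthen this result in three ways, for known inertia and torque and for bounded motions.

1. The two directions are replaced by an excitation condition that can hold with one direction or none. For a non-spherical body, it holds with no direction for almost every free rotation, and for every bounded motion driven by a uniformly continuous, persistently exciting torque.
2. The condition is sharp. If it fails, no estimator using the gyroscope, the torque and the fixed directions can recover the bias exponentially and with a finite disturbance gain, unless it has further information such as a bound on the speed. We also list the motions on which it fails.
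3. Convergence is exponential from all initial estimates, at a rate chosen by the designer. The bound for small disturbances also holds from all initial estimates.

For two directions, global convergence was already known in the kinematic setting, so the main contributions are the first two. To our knowledge, neither has appeared before. They rest on the following fact. Euler's equation is quadratic in the bias, but it implies a regression that is *linear* in the three components of the bias, and this regression loses rank only where robust estimation is impossible. The price is a larger observer, whose auxiliary filters have prescribed initial values and whose attitude estimate may jump during the transient.

### 1.1 Outline

Sec. 2 collects notation and two lemmas, and Sec. 3 states the problem and the excitation condition. In Sec. 4 we (i) derive the regression, (ii) estimate the bias, (iii) estimate the rate and the attitude, (iv) prove necessity, and (v) state the final result, Proposition 5. Sec. 5 gives analytical examples and Sec. 6 concludes. Two geometric lemmas are proved in Appendix A.

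## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and define $S(a)$ by $S(a)c=a\times c$. Given an inertia matrix $J=J^\top>0$, let

$$Q(x)=S(Jx)x,\qquad L(x)=S(Jx)-S(x)J .$$

For all $x,k\in\mathbb R^3$,

$$Q(x+k)=Q(x)+L(x)k+Q(k),\qquad L(x)k=L(k)x,\qquad L(x)x=2Q(x),\tag{1}$$

$$x^\top Q(x)=0,\qquad x^\top JQ(x)=0.\tag{2}$$

We have $Q(x)=0$ if and only if $x$ lies in an eigenspace of $J$. A *principal plane* is a two-dimensional subspace that is invariant under $J$. If $x$ and $k$ lie in such a plane, then $Q(x)$ and $L(x)k$ are normal to it. In a right-handed orthonormal eigenbasis of $J$,

$$Q(x)=\big((J_2-J_3)x_2x_3,\ (J_3-J_1)x_3x_1,\ (J_1-J_2)x_1x_2\big)^\top.\tag{3}$$

As is customary in adaptive control (Ioannou and Sun, 1996), we use filters to avoid differentiating measurements. For an initial time $t_0$ and a gain $\kappa>0$, put $\rho(t)=e^{-\kappa(t-t_0)}$ and

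$$\begin{aligned}
H_\kappa[g](t)&=\int_{t_0}^te^{-\kappa(t-s)}g(s)\,ds,\\
F_\kappa[f,g]&=f-\xi,\qquad \dot\xi=-\kappa\xi+\kappa f+g,\quad \xi(t_0)=f(t_0),\\
G[f,g]&=(1+\rho)F_\kappa[f,g]-2F_{2\kappa}[f,g].
\end{aligned}$$

**Lemma 1.** *The maps $F_\kappa$ and $G$ are causal and linear in $(f,g)$. Moreover:*

1. *$|F_\kappa[f,g](t)|\le 2\sup|f|+\kappa^{-1}\sup|g|$, with suprema over $[t_0,t]$.*
2. *If $f$ is locally absolutely continuous, then $F_\kappa[f,g]=H_\kappa[\dot f-g]$.*
3. *For constants $c_1,c_2$, we have $F_\kappa[c_1,0]=0$ and $G[c_1,c_2]=0$.*

*Proof.* Causality, linearity and the first item follow from $\xi=\rho f(t_0)+H_\kappa[\kappa f+g]$. For the second item, $f-\xi$ vanishes at $t_0$ and has derivative $-\kappa(f-\xi)+\dot f-g$. The third follows from the second and $(1+\rho)H_\kappa[1]=(1-\rho^2)/\kappa=2H_{2\kappa}[1]$. ∎

The next lemma is a perturbation bound for Wahba's problem.

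**Lemma 2.** *Let $R\in\mathrm{SO}(3)$, and let $N=N^\top$ satisfy $\operatorname{tr}N-a^\top Na\ge\eta>0$ for all unit vectors $a$. If $\hat R$ maximizes $\operatorname{tr}(P^\top X)$ over $P\in\mathrm{SO}(3)$, then $|\hat R-R|\le 4\eta^{-1}|X-NR|$.*

*Proof.* Let $R\hat R^\top$ be the rotation by $\theta$ about $a$. Rodrigues' formula gives $|\hat R-R|^2=4(1-\cos\theta)$ and

$$\operatorname{tr}\big((R-\hat R)^\top NR\big)=(1-\cos\theta)(\operatorname{tr}N-a^\top Na)\ge\tfrac{\eta}{4}|\hat R-R|^2 .$$

Since $\operatorname{tr}((R-\hat R)^\top X)\le0$, the left side is at most $|\hat R-R|\,|X-NR|$. ∎

## 3. Problem formulation

Let $R\in\mathrm{SO}(3)$ be the attitude, $\omega$ the body-fixed angular velocity, and $\tau$ the locally integrable body-fixed torque. A *motion* is a locally absolutely continuous solution on $[0,\infty)$ of

$$\dot R=RS(\omega),\qquad J\dot\omega=Q(\omega)+\tau.\tag{4}$$

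The observer knows $J$ and receives

$$u=\tau+d_\tau,\qquad y_0=\omega+b+d_0,\qquad y_i=R^\top v_i+d_i,\quad i=1,\dots,m.\tag{5}$$

The bias $b$ is constant and unknown. The disturbances are measurable, and have *level* $\nu$ if each is bounded in norm by $\nu$ at all times.

The first $n$ vectors $v_i$, where $0\le n\le m$, are known constant unit vectors, called the *fixed directions*. The others are known measurable functions with $|v_i(t)|\le1$. These may move, and they are set to zero while their sensor is unavailable. We use them only for the attitude estimate. The errors are

$$\tilde R=\hat RR^\top,\qquad\tilde\omega=\hat\omega-\omega,\qquad\tilde b=\hat b-b .$$

Our starting point is the following result.

**Theorem 1** (Lefeber et al., 2023, Prop. 4). *Let $m=n$ and $\nu=0$, and let $\omega$ be bounded. Suppose that $\sum_ik_iv_iv_i^\top$ has three distinct positive eigenvalues for some weights $k_i>0$. Then there is an observer on $\mathrm{SO}(3)\times\mathbb R^6$ for which $(\tilde R,\tilde\omega,\tilde b)=(I,0,0)$ is uniformly almost globally asymptotically stable and uniformly locally exponentially stable.*

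This requires two non-collinear measured directions, from which a third is formed as a cross product. We allow any $n\ge0$, under the following assumption.

**Assumption 1.** There are constants $c_\omega,c_\tau$, not known to the observer, such that $|\omega(t)|\le c_\omega$ and $|\tau(t)|\le c_\tau$ for all $t$.

The bound on $\tau$ will not be needed in the setting of Theorem 1.

**Problem 1.** *Determine the motions for which $\omega$ and $b$ can be estimated from $u,y_0,\dots,y_n$ exponentially, from all initial estimates, and with a finite gain from small disturbances. Design one observer that does this on all such motions and also estimates $R$ when enough directions are available.*

The answer is expressed in the following condition.

**Definition 1.** A motion is *exciting* if there are $T,\mu>0$ such that, for all $t\ge0$ and all unit vectors $k$,

$$\int_t^{t+T}\Big(|k^\top Q(\omega(s))|^2+|k^\top JQ(\omega(s))|^2+|L(\omega(s)-\omega(t))k|^2+\sum_{i=1}^n|S(R(s)^\top v_i)k|^2\Big)ds\ge\mu.\tag{6}$$

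A continuous pair $(R,\omega)$ on $[0,T]$ with $\dot R=RS(\omega)$ is *degenerate* if there is a unit vector $k$ such that, on $[0,T]$,

$$k^\top Q(\omega)=k^\top JQ(\omega)=0,\qquad L(\omega)k\ \text{is constant},\qquad S(R^\top v_i)k=0\quad(i\le n).\tag{7}$$

A *limit window* of length $T$ is a uniform limit on $[0,T]$ of shifts $(R,\omega)(t_j+\cdot)$, for any sequence $t_j\ge0$. Under Assumption 1, the shifts are uniformly bounded and uniformly Lipschitz. The integral in (6) is continuous under uniform convergence and vanishes exactly when (7) holds. By the Arzelà–Ascoli theorem, *a motion is therefore exciting if and only if, for some $T$, it has no degenerate limit window of length $T$.* Lemma 4 will list all degenerate pairs.

For the attitude we also use the condition

$$\sum_{i=1}^m\int_t^{t+T}|S(v_i(s))a|^2\,ds\ge\mu\qquad\text{for all }t\ge0\text{ and }|a|=1.\tag{8}$$

This is the persistency condition known for an ideal gyroscope (Trumpf et al., 2012; see Yi et al., 2022, for a non-uniform version). Both (6) and (8) remain true if $T$ is increased or $\mu$ is decreased, so we use the same constants in both.

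## 4. Main results

Substituting $\omega=y_0-b$ in (4) produces the quadratic term $Q(b)$. Treating it as an additional unknown would discard information, and minimizing the residual directly is a non-convex problem. We instead cancel $Q(b)$ with the filter $G$. The information lost in doing so is recovered from the balances of kinetic energy and squared angular momentum, in which the bias enters linearly.

### 4.1 Step 1: A linear regression for the bias

By (2) and (4), every motion satisfies

$$\frac{d}{dt}\frac{\omega^\top J\omega}{2}=\tau^\top\omega,\quad
\frac{d}{dt}\frac{\omega^\top J^2\omega}{2}=\tau^\top J\omega,\quad
\frac{d}{dt}J\omega=Q(\omega)+\tau,\quad
\frac{d}{dt}R^\top v_i=S(R^\top v_i)\omega\tag{9}$$

for $i\le n$. For a constant trial bias $x\in\mathbb R^3$, put $w_x=y_0-x$ and define

$$e(x)=\begin{bmatrix}
F_\kappa[\tfrac12w_x^\top Jw_x,\ u^\top w_x]\\
F_\kappa[\tfrac12w_x^\top J^2w_x,\ u^\top Jw_x]\\
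G[Jw_x,\ Q(w_x)+u]\\
\big(F_\kappa[y_i,\ S(y_i)w_x]\big)_{i=1}^n
\end{bmatrix},\qquad z=e(0),\qquad
\Phi=\begin{bmatrix}-q^\top\\-q^\top J\\L(\sigma)\\ \big(S(\bar y_i)\big)_{i=1}^n\end{bmatrix},\tag{10}$$

where the last blocks are stacked vertically and

$$q=F_\kappa[Jy_0,u],\qquad\sigma=(1+\rho)H_\kappa[y_0]-2H_{2\kappa}[y_0],\qquad\bar y_i=H_\kappa[y_i].$$

The signals $z$ and $\Phi$ are generated from the measurements by finitely many first-order filters. Let $\Phi^\circ$ be the value of $\Phi$ when the disturbances are zero.

**Proposition 1.** *The following hold for every solution of (4) and (5).*

1. *$e(x)=z+\Phi x$ for all $x$.*
2. *If $\nu=0$, then $e(b)=0$. The matrix $\Phi^\circ$ does not depend on $b$, and is obtained from*
$$q=H_\kappa[Q(\omega)],\qquad\sigma=(1+\rho)H_\kappa[\omega]-2H_{2\kappa}[\omega],\qquad\bar y_i=H_\kappa[R^\top v_i].\tag{11}$$
3. *There is $K>0$, depending only on $J,\kappa,n$, such that for $\nu\le1$,*
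$$|\Phi-\Phi^\circ|\le K\nu,\qquad|e(b)|\le K\nu\big(1+\sup|\omega|+\sup|\tau|\big)\tag{12}$$
*at each time $t$, with suprema over $[t_0,t]$.*

*Proof.* Expand (10) in $x$, using (1). The terms $\frac12x^\top Jx$, $\frac12x^\top J^2x$, $Jx$ and $Q(x)$ are constant in time and are removed by Lemma 1(3). The blocks of $e(x)-e(0)$ are then

$$-x^\top q,\qquad-(Jx)^\top q,\qquad G[0,-L(y_0)x]=L(\sigma)x,\qquad F_\kappa[0,-S(y_i)x]=S(\bar y_i)x .$$

This proves the first item.

If $\nu=0$, then $w_b=\omega$. By (9), every pair $[f,g]$ in $e(b)$ satisfies $\dot f=g$. Lemma 1(2) and (3) give $e(b)=0$ and (11).

The matrix $\Phi$ is linear in the measurements, so Lemma 1(1) gives the first bound in (12). For the second, note that $w_b=\omega+d_0$, and subtract from each pair $[f,g]$ in $e(b)$ its disturbance-free value. This does not change $e(b)$. The resulting pairs are

$$\begin{aligned}
&\big[\,d_0^\top J^l(\omega+\tfrac12d_0),\ \ \tau^\top J^{l-1}d_0+d_\tau^\top J^{l-1}(\omega+d_0)\,\big],\qquad l=1,2,\\
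&\big[\,Jd_0,\ \ L(\omega)d_0+Q(d_0)+d_\tau\,\big],\\
&\big[\,d_i,\ \ S(R^\top v_i)d_0+S(d_i)(\omega+d_0)\,\big].
\end{aligned}$$

Each entry is bounded by a constant times $\nu(1+|\omega|+|\tau|)$, and Lemma 1(1) applies. ∎

**Remark 1.** Regressions for the bias based on the kinematics of one direction, like the last block of (10), are used by Yi et al. (2023). Energy balances have long been used to identify inertial parameters of robots (Gautier and Khalil, 1988). What matters here is the combination of the first three blocks, which Step 4 shows to be complete.

### 4.2 Step 2: Bias estimator

We first show that the filters preserve excitation.

**Lemma 3.** *There are $T_0,\mu_1>0$ such that every motion satisfying Assumption 1 and (6), with given $c_\omega,c_\tau,T,\mu$, has*

$$\int_t^{t+T}\Phi^{\circ\top}\Phi^\circ\,ds\ge\mu_1I\qquad\text{for all }t_0\ge0\text{ and }t\ge t_0+T_0.\tag{13}$$

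*If two fixed directions are non-collinear, the bound on $\tau$ is not needed.*

*Proof.* Suppose not. Then for each $j\in\mathbb N$ there are such a motion, times $t_j\ge t_{0,j}+j$, and a unit vector $k_j$ with $\int_{t_j}^{t_j+T}|\Phi^\circ k_j|^2ds<1/j$. Shift these intervals to $[0,T]$. The signals

$$R,\quad\omega,\quad H_\kappa[Q(\omega)],\quad H_\kappa[\omega],\quad H_{2\kappa}[\omega],\quad H_\kappa[R^\top v_i]$$

are bounded and Lipschitz, uniformly in $j$. Along a subsequence they converge uniformly to limits $R,\omega,q,\sigma_1,\sigma_2,\bar y_i$, and $k_j\to k$. Also $\rho\to0$ uniformly. The limits satisfy $\dot R=RS(\omega)$ and

$$\dot q=-\kappa q+Q(\omega),\qquad\dot\sigma_l=-l\kappa\sigma_l+\omega\quad(l=1,2),\qquad\dot{\bar y}_i=-\kappa\bar y_i+R^\top v_i .$$

Since the integrals tend to zero, on all of $[0,T]$ we have

$$k^\top q=k^\top Jq=0,\qquad L(\sigma_1)k=2L(\sigma_2)k,\qquad S(\bar y_i)k=0 .$$

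Differentiating the first and last relations gives $k^\top Q(\omega)=k^\top JQ(\omega)=0$ and $S(R^\top v_i)k=0$. Put $a=L(\sigma_1)k$. The two sides of the middle relation give

$$\dot a=L(\omega)k-\kappa a\qquad\text{and}\qquad\dot a=2\big(L(\omega)k-\kappa a\big).$$

Hence $\dot a=0$, and $L(\omega)k=\kappa a$ is constant. The limit thus satisfies (7), which contradicts (6).

If $v_1$ and $v_2$ are non-collinear, take limits of $R$ and $H_\kappa[R^\top v_i]$ only. This requires no bound on $\tau$. As before, $k$ is parallel to both $R^\top v_1$ and $R^\top v_2$, which is impossible. ∎

We apply least squares with exponential forgetting (Ioannou and Sun, 1996). For $\lambda>0$ and $W_0=W_0^\top>0$, let

$$\dot W=-\lambda W+\Phi^\top\Phi,\quad W(t_0)=W_0,\qquad\dot{\hat b}=-W^{-1}\Phi^\top(z+\Phi\hat b).\tag{14}$$

**Proposition 2.** *Let the motion be exciting and satisfy Assumption 1. There are $C,\gamma,\delta>0$ such that, for all $t\ge t_0\ge0$, all $b$ and $\hat b(t_0)$, and all disturbances of level $\nu\le\delta$,*

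$$|\tilde b(t)|\le Ce^{-\lambda(t-t_0)}|\tilde b(t_0)|+\gamma\nu.\tag{15}$$

*Proof.* Take

$$\delta=\min\Big\{1,\ \frac{\sqrt{\mu_1}}{2K\sqrt T}\Big\}.\tag{16}$$

By (12) and the triangle inequality in $\mathcal L_2$, inequality (13) holds for $\Phi$ with $\mu_1/4$ in place of $\mu_1$. We have $W=e^{-\lambda(t-t_0)}W_0+H_\lambda[\Phi^\top\Phi]$. Use the first term for $t\le t_0+T_0+T$ and the second afterwards. This gives $W\ge c_WI$, where

$$c_W=\min\big\{e^{-\lambda(T_0+T)}\lambda_{\min}(W_0),\ e^{-\lambda T}\mu_1/4\big\}.$$

In particular, (14) has a solution for all $t\ge t_0$. By Proposition 1, $z+\Phi\hat b=e(b)+\Phi\tilde b$, and so

$$\frac{d}{dt}(W\tilde b)=-\lambda W\tilde b-\Phi^\top e(b).$$

By (11) and (12), $|\Phi|\le c_\Phi$ for a constant depending only on $J,\kappa,n,c_\omega$. Integration gives (15) with $C=|W_0|/c_W$ and $\gamma=c_\Phi K(1+c_\omega+c_\tau)/(\lambda c_W)$. ∎

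### 4.3 Step 3: Rate and attitude estimators

The corrected reading $w=y_0-\hat b$ still contains the gyroscope noise. We filter it through the dynamics:

$$J\dot{\hat\omega}=S(J\hat\omega)w+u+k_\omega J(w-\hat\omega).\tag{17}$$

For the attitude we use a continuous-time form of the filter QUEST algorithm of Shuster (1989):

$$\dot X=XS(w)-k_RX+k_R\sum_{i=1}^mv_iy_i^\top,\quad X(t_0)\in\mathrm{SO}(3),\qquad\hat R\in\operatorname*{arg\,max}_{P\in\mathrm{SO}(3)}\operatorname{tr}(P^\top X).\tag{18}$$

Any maximizer may be chosen, and $\hat R(t_0)=X(t_0)$.

**Proposition 3.** *Under the hypotheses of Proposition 2, let $k_\omega,k_R>\lambda$ and $E=|\tilde\omega|+|\tilde b|$. There are $C,\gamma>0$ such that, for all initial estimates and all $\nu\le\delta$,*

$$E(t)\le Ce^{-\lambda(t-t_0)}E(t_0)+\gamma\nu,\qquad t\ge t_0.\tag{19}$$

*If (8) holds, the same is true for $E=|\tilde R-I|+|\tilde\omega|+|\tilde b|$.*

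*Proof.* Equations (17) and (18) are linear in $\hat\omega$ and $X$, so their solutions are global. Let $\varepsilon=w-\omega=d_0-\tilde b$ and $h=J\tilde\omega$. Define

$$N=e^{-k_R(t-t_0)}I+k_R\sum_{i=1}^mH_{k_R}[v_iv_i^\top],\qquad\Xi=X-NR .$$

Then $|N|\le\sqrt3+m$ and $|\Xi(t_0)|=|\tilde R(t_0)-I|$. From (4), (17) and (18),

$$\begin{aligned}
\dot h&=-k_\omega h+S(h)w+g_1,& g_1&=\big(S(J\omega)+k_\omega J\big)\varepsilon+d_\tau,\\
\dot\Xi&=-k_R\Xi+\Xi S(w)+g_2,& g_2&=NRS(\varepsilon)+k_R\textstyle\sum_iv_id_i^\top .
\end{aligned}$$

Since $h^\top S(h)w=0$ and $\operatorname{tr}(\Xi^\top\Xi S(w))=0$, we obtain

$$|h|\le e^{-k_\omega(t-t_0)}|h(t_0)|+H_{k_\omega}[\,|g_1|\,],\qquad|\Xi|\le e^{-k_R(t-t_0)}|\Xi(t_0)|+H_{k_R}[\,|g_2|\,].$$

By (15), $|g_1|$ and $|g_2|$ are bounded by a constant times $e^{-\lambda(t-t_0)}|\tilde b(t_0)|+\nu$. For $c>\lambda$ we have $H_c[e^{-\lambda(\cdot-t_0)}]\le e^{-\lambda(t-t_0)}/(c-\lambda)$. This proves the first claim and gives a bound of the same form for $|\Xi|$.

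If (8) holds, then for every unit vector $a$,

$$\operatorname{tr}N-a^\top Na=2e^{-k_R(t-t_0)}+k_R\sum_{i=1}^mH_{k_R}\big[\,|S(v_i)a|^2\big]\ge e^{-k_RT}\min\{2,k_R\mu\}.$$

Lemma 2 now bounds $|\tilde R-I|=|\hat R-R|$ by a constant times $|\Xi|$. ∎

**Remark 2.** All three estimates are functions of the observer state, so none has direct feedthrough from the measurements. The maximizer in (18) may jump while $\Xi$ is large, but (19) holds throughout.

**Remark 3.** Small inertia errors are also covered. If the true inertia is $J+\Delta$, the motion solves (4) with torque $\tau+S(\Delta\omega)\omega-\Delta\dot\omega$. Under Assumption 1, this amounts to a torque disturbance of order $|\Delta|$.

### 4.4 Step 4: Necessity of the excitation

We now ask what any estimator can achieve on a motion that is not exciting. The following two lemmas are proved in Appendix A.

**Lemma 4.** *Let $(R,\omega)$ be continuous on $[0,T]$, with $\dot R=RS(\omega)$.*

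1. *If $n=0$, the pair is degenerate if and only if $\omega$ is constant, or stays in one eigenspace of $J$, or stays on an affine line contained in a principal plane.*
2. *If $n\ge1$ and the fixed directions are collinear, the pair is degenerate if and only if $R^\top v_1$ is constant and, in addition, $\omega$ is constant or $R^\top v_1$ is an eigenvector of $J$.*
3. *If two fixed directions are non-collinear, the pair is not degenerate.*

**Lemma 5.** *Let $(R,\omega)$ be Lipschitz and degenerate on $[0,T]$. For each $\epsilon>0$ there are $\beta\ne0$ and a Lipschitz function $\zeta:[0,T]\to\mathbb R^3$ such that, almost everywhere,*

$$|\zeta|+\big|J\dot\zeta+Q(\omega)-Q(\omega+\zeta-\beta)\big|\le\epsilon\min\{1,|\beta|\}.\tag{20}$$

*If $n\ge1$, we can take $\zeta=0$. In that case the vectors $R^\top v_i$, $i\le n$, are constant and parallel to both $\beta$ and $\omega$.*

Let $m=n$. Fix a motion and a bias $b$, and consider their disturbance-free data $(u,y_0,\dots,y_n)$. An *explanation of level $\nu$* on an interval is a solution $(R',\omega',\tau')$ of (4) on that interval, together with a constant $b'$, that produces these same data through (5) with disturbances of level $\nu$. The true motion is an explanation of level zero. An estimator sees only the data, so a robustness guarantee without prior information must cover every explanation of small level.

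**Proposition 4.** *Let $m=n$, and let the motion satisfy Assumption 1. The following are equivalent.*

**(a)** *The motion is exciting.*

**(b)** *There are $T_*,\delta,\gamma>0$ such that every explanation of level $\nu\le\delta$, on an interval of length at least $T_*$, has $|b'-b|\le\gamma\nu$.*

**(c)** *There are $T_*,\delta,\gamma,C,\lambda>0$ and an estimator, that is, an arbitrary map from $t_0$, an initial guess $\hat b_0$ and the data on $[t_0,t]$ to a value $\hat b(t)$, such that*

$$|\hat b(t)-b'|\le Ce^{-\lambda(t-t_0)}|\hat b_0-b'|+\gamma\nu\tag{21}$$

*for all $t_0\ge0$, $t\ge t_0+T_*$ and $\hat b_0$, and every explanation of level $\nu\le\delta$ on $[t_0,t]$.*

*When these hold, (14) is an estimator as in (c).*

*Proof.* *(a) implies (b).* Let $T_*=T_0+T$, take $\delta$ from (16), and start the filters at the left end of the interval. Put $\beta=b'-b$. The signals $z$ and $\Phi$ depend only on the data. Proposition 1 applied to the true motion gives $e(b')=\Phi^\circ\beta$. The explanation has $|\omega'|\le c_\omega+|\beta|+1$ and $|\tau'|\le c_\tau+1$, so (12) applied to it gives

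$$|\Phi^\circ\beta|\le K\nu(3+c_\omega+c_\tau+|\beta|).$$

By (13), $\sqrt{\mu_1}\,|\beta|\le K\sqrt T\,\nu(3+c_\omega+c_\tau+|\beta|)$. Since $K\sqrt T\,\nu\le\sqrt{\mu_1}/2$, the term in $|\beta|$ can be absorbed on the left.

*(a) implies (c).* Run (14). The data are disturbance-free for the true motion, so (15) gives

$$|\hat b(t)-b'|\le Ce^{-\lambda(t-t_0)}|\hat b_0-b'|+(C+1)|b'-b| .$$

Now apply (b).

*(c) implies (b).* We follow the usual argument that a robust observer forces detectability (Sontag and Wang, 1997). Choose $\hat b_0=b$. Applied to the true motion, (21) gives $\hat b(t)=b$. Applied to any other explanation, it then gives $|b-b'|\le Ce^{-\lambda(t-t_0)}|b-b'|+\gamma\nu$. Increase $T_*$ until $Ce^{-\lambda T_*}\le\frac12$.

*(b) implies (a).* Suppose that the motion is not exciting, and let $T_*,\delta,\gamma$ be given. There are shifts $(R_j,\omega_j,\tau_j)$ of the motion for which $(R_j,\omega_j)$ converges uniformly on $[0,T_*]$ to a degenerate Lipschitz pair $(R_*,\omega_*)$. Apply Lemma 5 to this pair with $2\epsilon<\min\{\delta,1/\gamma\}$, and set

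$$b'=b+\beta,\qquad\omega_j'=\omega_j+\zeta-\beta,\qquad\tau_j'=\tau_j+J\dot\zeta+Q(\omega_j)-Q(\omega_j').$$

On the null set where (20) fails or is undefined, put $\tau_j'=\tau_j$. Let $\dot R_j'=R_j'S(\omega_j')$ with $R_j'(0)=R_j(0)$. Then $(R_j',\omega_j',\tau_j')$ solves (4).

This solution reproduces the data with gyroscope disturbance $-\zeta$ and torque disturbance $\tau_j-\tau_j'$. By (20), both are bounded by $\epsilon\min\{1,|\beta|\}+o(1)$ as $j\to\infty$, uniformly in time.

If $n\ge1$, then $R_j'^\top v_i$ converges uniformly to the solution of $\dot y=S(y)(\omega_*-\beta)$ with $y(0)=R_*(0)^\top v_i$. By Lemma 5, this solution is the constant $R_*^\top v_i$, which is also the limit of $R_j^\top v_i$. The direction disturbances therefore tend to zero uniformly.

For large $j$ we thus have an explanation of level $\nu=2\epsilon\min\{1,|\beta|\}$. It satisfies $\nu\le\delta$ and $\gamma\nu<|\beta|$, so (b) fails. ∎

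**Remark 4.** The absence of a prior speed bound matters in Proposition 4. For $n=0$, the limit $\omega_*$ may move in a principal plane along a line that is parallel to a principal axis but distinct from it. The explanations constructed in that case spin arbitrarily fast. We make no necessity claim for estimators that know such a bound, or that use the directions $v_{n+1},\dots,v_m$ to estimate the bias.

### 4.5 Step 5: Final result

**Proposition 5.** *Consider (4) and (5) with any $J=J^\top>0$ and $0\le n\le m$, under Assumption 1. Consider the observer (10), (14), (17), (18), with its filters initialized as in Sec. 2 and with any*

$$\kappa>0,\qquad\lambda>0,\qquad k_\omega>\lambda,\qquad k_R>\lambda,\qquad W_0=W_0^\top>0 .$$

1. *If the motion is exciting, there are $C,\gamma,\delta>0$ such that*
$$|\tilde\omega(t)|+|\tilde b(t)|\le Ce^{-\lambda(t-t_0)}\big(|\tilde\omega(t_0)|+|\tilde b(t_0)|\big)+\gamma\nu$$
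*for all $t\ge t_0\ge0$, all biases, all initial estimates, and all disturbances of level $\nu\le\delta$. The constants depend only on $J$, $m$, the fixed directions, the gains and $c_\omega,c_\tau,T,\mu$.*
2. *If (8) also holds, the same bound is true with $|\tilde R(t)-I|$ added on the left and $|\tilde R(t_0)-I|$ added inside the parentheses.*
3. *If $m=n$ and the motion is not exciting, then no estimator has property (c) of Proposition 4.*
4. *If two fixed directions are non-collinear, then (6) and (8) hold for every motion. For $\nu=0$, the conclusions of items 1 and 2 then require only that $\omega$ is bounded.*

*Proof.* Items 1 and 2 are Proposition 3, and item 3 follows from Proposition 4. For item 4, let $v_1$ and $v_2$ be non-collinear. Every unit vector $a$ satisfies

$$|S(v_1)a|^2+|S(v_2)a|^2\ge1-|v_1^\top v_2|>0,$$

which gives (8). Taking $a=R(s)k$ gives (6). The bound on $\tau$ entered Propositions 2 and 3 only through Lemma 3, where it is now unnecessary, and through the bound on $e(b)$, which is zero for $\nu=0$. ∎

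**Remark 5.** Item 4 covers every situation of Theorem 1. It needs no condition on eigenvalues, has no exceptional initial estimates, and allows any rate $\lambda$.

**Remark 6.** For uniformly continuous $v_i$, condition (8) cannot be omitted. If it fails, there are arbitrarily long intervals, each with a unit vector $a$, on which all $|S(v_i)a|$ are arbitrarily small. Replacing $R$ by $\exp(\pi S(a))R$ leaves $\omega$, $b$ and $\tau$ unchanged, and changes $y_i$ by only $2|S(v_i)a|$.

## 5. Examples

We give three analytical examples, none of which is covered by Theorem 1.

### 5.1 Free rotation without directions

Let $n=0$ and $\tau=0$, and suppose that $J$ is not a multiple of the identity. Every solution $\omega$ is bounded, and is either non-constant and periodic or convergent to an equilibrium. The first alternative holds for all $\omega(0)$ outside finitely many lines and planes (Arnold, 1989, §29).

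*The motion is exciting exactly in the first case.* Indeed, let $T$ be the period. In every limit window of length $T$, the angular velocity traverses the whole orbit. This orbit is not a point and has $Q(\omega)\ne0$. It lies on an energy ellipsoid, which meets any line in at most two points. By Lemma 4, the window is not degenerate. If instead $\omega$ converges, there are limit windows of every length on which it is constant.

For almost every free rotation, the gyroscope alone therefore gives the rate and the bias, exponentially and robustly. A single moving direction satisfying (8) then gives the attitude, even if it is available for only a small fraction of the time.

### 5.2 A condition on the torque alone

Let $J$ not be a multiple of the identity, and let $\tau$ be bounded and uniformly continuous. Suppose that, for some $T,\mu_\tau>0$,

$$\int_t^{t+T}\tau\tau^\top ds\ge\mu_\tau I\qquad\text{for all }t\ge0.\tag{22}$$

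*Then every motion with bounded $\omega$ is exciting, even for $n=0$.*

Otherwise, there is a degenerate limit window of length $T$. Along a subsequence the shifted torques also converge uniformly. Their limit is $\tau_*=J\dot\omega_*-Q(\omega_*)$, and it satisfies the inequality in (22) on $[0,T]$. Lemma 4 leaves three cases:

- If $\omega_*$ is constant, so is $\tau_*$.
- If $\omega_*$ stays in an eigenspace, so does $\tau_*$.
- If $\omega_*$ stays on a line with direction $r$ in a principal plane, then $\tau_*$ stays in the span of $Jr$ and the normal of that plane.

In each case $\tau_*$ stays in a proper subspace, which is a contradiction.

The torque $\tau(t)=(\sin(t+1),\sin(2t+2),\sin(3t+3))^\top$ used in the simulations of Lefeber et al. (2023) satisfies (22) with $T=2\pi$ and $\mu_\tau=\pi$. On any bounded motion of a non-spherical body driven by it, no direction is needed to estimate the rate and the bias.

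### 5.3 One direction that does not move in the body

Let $n=1$, and suppose that $k=R(0)^\top v_1$ is not an eigenvector of $J$. Consider the motion

$$\omega=(2+\sin t)k,\qquad\tau=(\cos t)Jk-(2+\sin t)^2Q(k).$$

Here $R^\top v_1\equiv k$. Every bias $b+ck$ is consistent with the kinematics, so no kinematic observer can determine $b$. By Lemma 4(2), no limit window of length $2\pi$ is degenerate. Proposition 5 therefore gives the full bias and the rate.

## 6. Conclusions

For a rigid body with known inertia and torque, Euler's equation and its two balance laws yield a linear regression for the gyroscope bias. On bounded exciting motions, the resulting observer converges exponentially from all initial estimates and tolerates small disturbances. For any number of fixed directions, including zero, the excitation condition is necessary for robust estimation without a prior speed bound.

Our constants come from a compactness argument, and explicit values would be useful for tuning. It also remains to find the sharp condition when moving directions are used to estimate the bias on the motions listed in Lemma 4.

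## Appendix A. Supplementary details for Step 4

### A.1 Proof of Lemma 4

Item 3 is immediate from the last condition in (7).

For item 2, that condition and continuity say that $R^\top v_1$ is constant and equal to $\pm k$. By (9), this forces $\omega=s(t)k$. The first two equalities in (7) then hold by (2). Finally, $L(\omega)k=2s(t)Q(k)$ is constant if and only if $s$ is constant or $Q(k)=0$.

We turn to item 1. The listed pairs satisfy (7) with the following unit vectors $k$.

- If $\omega$ is constant, take $k$ with $\omega=|\omega|k$.
- If $\omega$ stays in an eigenspace, take $k$ in that eigenspace. Then $Q(\omega)=L(\omega)k=0$.
- Let $\omega$ stay on a line with direction $r$ in a principal plane $\Pi$. The map $k\mapsto L(r)k$ sends $\Pi$ into its one-dimensional normal space, so we can take $k\in\Pi$ with $L(r)k=0$. Then $L(\omega)k$ is constant, and $Q(\omega)$ is orthogonal to $k,Jk\in\Pi$.

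Conversely, assume (7), and denote the constant vector $L(\omega)k$ by $p$.

**Case 1: $Q(\omega)\equiv0$.** Each $\omega(t)$ lies in some eigenspace. Suppose that $\omega$ takes nonzero values in two different eigenspaces. By continuity it passes through zero, so $p=0$. For $x\ne0$ with $Jx=\alpha x$, we have

$$L(x)k=x\times(\alpha I-J)k,\qquad(\alpha I-J)k\perp x .$$

Thus $L(x)k=0$ implies $Jk=\alpha k$. This cannot hold for two different values of $\alpha$, so $\omega$ stays in one eigenspace.

In the remaining cases, the set $U=\{t:Q(\omega(t))\ne0\}$ contains a point $t_1$.

**Case 2: $U\neq\emptyset$ and $Q(k)\ne0$.** Let $\Pi=\operatorname{span}\{k,Jk\}$. For $t\in U$, condition (7) says that $Q(\omega(t))$ is normal to $\Pi$. By (2), both $\omega(t)$ and $J\omega(t)$ lie in $\Pi$.

Suppose first that $\Pi$ is not a principal plane. Then $\Pi\cap J^{-1}\Pi=\operatorname{span}\{k\}$, so $\omega=s(t)k$ on $U$. Since $2s(t)Q(k)=p$, we have $\omega=\omega(t_1)$ on $U$, and hence on its closure. So $U$ is both open and closed in $[0,T]$, and $\omega$ is constant.

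Suppose next that $\Pi$ is a principal plane. Choose the basis in (3) so that $\Pi=\{x_3=0\}$. Then $(J_1-J_2)k_1k_2\ne0$, and

$$L(x)k=\big((J_2-J_3)k_2x_3,\ (J_3-J_1)k_1x_3,\ (J_1-J_2)(k_1x_2+k_2x_1)\big)^\top .$$

As $J_3$ differs from at least one of $J_1$ and $J_2$, the kernel of $x\mapsto L(x)k$ is a line in $\Pi$. It contains $\omega(t)-\omega(t_1)$ for all $t$, and $\omega(t_1)\in\Pi$. So $\omega$ stays on an affine line in $\Pi$.

**Case 3: $U\neq\emptyset$ and $Jk=\alpha k$.** Put $g=(J-\alpha I)\omega$. Then $g\perp k$ and $p=g\times k$, so $g=k\times p$ is constant. Moreover $Q(\omega)=g\times\omega$, which shows that $g\ne0$.

The condition $k^\top(g\times\omega)=0$ places $\omega(t)$ in $\Pi=\operatorname{span}\{k,g\}$ for all $t$. Since $Q(\omega(t_1))\ne0$, the vectors $k$ and $\omega(t_1)$ are independent and span $\Pi$. Their images $\alpha k$ and $\alpha\omega(t_1)+g$ under $J$ lie in $\Pi$, so $\Pi$ is a principal plane.

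Write $\omega=s(t)k+a(t)g$. Applying $J-\alpha I$ gives $g=a(t)(J-\alpha I)g$, so $a$ is constant. Thus $\omega$ stays on an affine line in $\Pi$. ∎

### A.2 Proof of Lemma 5

For $n=0$, choose $k$ as in the list in Sec. A.1. For $n\ge1$, choose $k=R^\top v_1$, so that $\omega$ and all $R^\top v_i$ with $i\le n$ are parallel to $k$. In each case $p=L(\omega)k$ is constant.

Suppose first that $p=cQ(k)$ for some $c\in\mathbb R$. By (1),

$$Q(\omega-\theta k)-Q(\omega)=\theta(\theta-c)Q(k).$$

Take $\zeta=0$ and $\beta=\theta k$. If $c\ne0$, the choice $\theta=c$ makes the left side of (20) zero. If $c=0$, the left side is $\theta^2|Q(k)|$, and (20) holds for small $\theta>0$.

This covers every case in which $\omega$ is parallel to $k$, including $n\ge1$ and constant $\omega$. It covers the eigenspace case, where $p=0$. For a line in a principal plane $\Pi$, both $p$ and $Q(k)$ are normal to $\Pi$. The only case left is therefore such a line with $n=0$, $Q(k)=0$ and $p\ne0$.

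In that case, $\Pi$ has an orthonormal basis $k,k^\perp$ of eigenvectors, with eigenvalues $\alpha,\alpha^\perp$. For $x=x_1k+x_2k^\perp$,

$$Q(x)=(\alpha-\alpha^\perp)x_1x_2\;k\times k^\perp,\qquad L(x)k=(\alpha-\alpha^\perp)x_2\;k\times k^\perp .$$

Since $p$ is constant and nonzero, $\omega=s(t)k+ak^\perp$ with $a$ constant and $s$ Lipschitz. For large $M>0$, put

$$\beta=-Mk+ak^\perp,\qquad\zeta=\frac{as}{s+M}\,k^\perp .$$

Then

$$\omega+\zeta-\beta=(s+M)k+\frac{as}{s+M}\,k^\perp .$$

The product of the two coordinates is still $as$, so $Q(\omega+\zeta-\beta)=Q(\omega)$. Both $\zeta$ and $\dot\zeta=aM\dot s\,(s+M)^{-2}k^\perp$ are uniformly $O(1/M)$, while $|\beta|\ge M$. Hence (20) holds for large $M$. ∎
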